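\documentclass[a4paper,twoside]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dxi}{\,\mathrm{d}\xi}
\newcommand{\uad}{U_{\rm ad}}
\newcommand{\uadh}{U_{h,\rm ad}}
\newcommand{\proj}{\operatorname{Proj}_{[u_a,u_b]}}
\newcommand{\ps}{{\hat p}}
\newcommand{\qs}{{\hat q}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}

\title{A short proof of the error estimate for non-coercive Neumann boundary
control problems in polygons}
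\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of the error estimate of Apel, Mateos and
R\"osch for a linear-quadratic Neumann control problem with a non-coercive state
equation in a plane polygon. States are approximated by linear finite elements and
controls by piecewise constants. All the regularity required comes from one energy
comparison between a solution and its inward translates, so no theory of corner
singularities and no elliptic regularity theorem is used. The control converges
with order $h$ in $L^2(\Gamma)$ on every shape-regular family of meshes, graded or
not, for square integrable data. The principal coefficients are symmetric and
Lipschitz, and the lower order ones satisfy $b\in L^{\ps}(\Omega)^2$ with $\ps>2$,
$a_0,\nabla\cdot b\in L^{\qs}(\Omega)$ with $\qs>4/3$, $b\cdot n\in L^2(\Gamma)$
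and $0\le a_0\not\equiv0$. These conditions follow from those used in the original
proof. Two examples show that the exponents $4/3$ and $2$ in the conditions on
$a_0$ and $b\cdot n$ cannot be lowered.
\end{abstract}

\section{Introduction}\label{S1}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, convex or not, with
boundary $\Gamma$. Given $y_d\in L^2(\Omega)$, $g_\varphi\in L^2(\Gamma)$, $\nu>0$
and $-\infty\le u_a<u_b\le+\infty$, we study the problem
\[
\mathrm{(P)}\quad \min_{u\in\uad} J(u):=\frac12\int_\Omega(y_u-y_d)^2\dx
+\frac\nu2\int_\Gamma u^2\dx+\int_\Gamma y_u\,g_\varphi\dx .
\]
Here $\uad=\{u\in L^2(\Gamma): u_a\le u\le u_b\text{ a.e.}\}$, and the state $y_u$
solves
\begin{equation}\label{E1.1}
\left\{\begin{array}{rcll}
Ay+b\cdot\nabla y+a_0y&=&0&\text{in }\Omega,\\
\partial_{n_A}y&=&u&\text{on }\Gamma.
\end{array}\right.
\end{equation}
The elliptic operator $A$ and the coefficients are specified in
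Assumption~\ref{A2.1}. The field $b$ is subject to no sign or smallness condition,
so the equation need not be coercive.

Let $\bar u$ be the solution of (P), and let $\bar u_h$ be its piecewise constant
approximation, computed with piecewise linear states. The main theorem of Apel,
Mateos and R\"osch 2024 \cite[Theorem 5.7]{AMR} is the estimate
\begin{equation}\label{E1.2}
\Vert\bar u-\bar u_h\Vert_{L^2(\Gamma)}\le Ch^{s^*}M_d
\quad\text{whenever } s^*\le1\text{ and }s^*<\frac{3\lambda_j}{2\mu_j}
\text{ for all }j
\end{equation}
for small $h$. In it, $\lambda_j$ and $\mu_j$ are the singular exponent and the
mesh grading parameter at the $j$-th corner, and $M_d$ contains a weighted
$H^{1/2}$-norm of $g_\varphi$. Our purpose is to give a short, self-contained proof.
Under Assumption~\ref{A2.1} we show that, on any shape-regular family of meshes and
for small $h$,
\begin{equation}\label{E1.3}
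\Vert\bar u-\bar u_h\Vert_{L^2(\Gamma)}\le ChM,\qquad
M:=\Vert y_d\Vert_{L^2(\Omega)}+\Vert g_\varphi\Vert_{L^2(\Gamma)}+1 ,
\end{equation}
which contains \eqref{E1.2}. The proof in \cite{AMR} uses weighted integrability
conditions on the coefficients that are not repeated in the statement of the
theorem. They imply Assumption~\ref{A2.1} (Remark~\ref{R2.2}), and \eqref{E1.2}
is false if they are simply omitted (Section~\ref{S6}).

Error estimates for Neumann control of coercive equations can be found in Casas,
Mateos and Tr\"oltzsch 2005 \cite{CMT}, in Apel, Pfefferer and R\"osch 2012
\cite{APR} for graded meshes, and in Pfefferer and Vexler 2025 \cite{PV} for convex
polyhedra. Apart from \cite{AMR}, the closest work is Winkler 2019 \cite{Winkler}.
It obtains order $h$ for a bilinear boundary control problem with the operator
$-\Delta+1$ on quasi-uniform meshes, also in non-convex domains. The observation that
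$3/2$ derivatives in $\Omega$ and one derivative on $\Gamma$ suffice for this order
is already there; the regularity itself is derived from quoted theorems on the
Neumann problem in Lipschitz domains. For the non-coercive equation, \cite{AMR}
starts from quoted regularity theorems in three scales of spaces, transfers each to
the state equation by bootstrapping and then to the adjoint equation by
multiplication theorems, and finally uses interpolation estimates on graded meshes.

We replace all of this, including the quoted theorems, by Section~\ref{S3}. The
method is that of inward translations, due to Savar\'e 1998 \cite{Savare}; see Ma and
Yang 2026 \cite{MY} for a recent use in a nonlocal Neumann problem. A translation
removes a thin boundary strip from the energy integral. The point of our proof is to
keep the energy of that strip in the inequality. It absorbs the Neumann datum, which
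may then be merely square integrable, and it also bounds the tangential derivative
on $\Gamma$. Estimates of this type are classical consequences of Rellich
identities, see Ne\v cas 1967 \cite{Necas} and Jerison and Kenig 1981 \cite{JK}, and
bounds on boundary strips are familiar in homogenization, see Shen 2017
\cite{Shen}. What we contribute is their short derivation in the form needed here,
and the resulting proof of \eqref{E1.3}.

In Section~\ref{S2} we solve the state and adjoint state equations by the Fredholm
alternative. Section~\ref{S3} treats the regularity of both equations at once. In
Section~\ref{S4} we deduce that their solutions can be approximated with order
$h^{1/2}$ in $H^1(\Omega)$, which by duality gives order $h$ in $L^2(\Omega)$ and
$L^2(\Gamma)$. Estimate \eqref{E1.3} is Theorem~\ref{T5.2} in Section~\ref{S5}, and
\eqref{E1.2} is Corollary~\ref{C5.3}. The examples of Section~\ref{S6} concern only
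the hypotheses and are not part of the proof.

\section{Existence and uniqueness for the state and adjoint state equations}
\label{S2}

The following conditions are in force in Sections~\ref{S2}--\ref{S5}.

\begin{assumption}\label{A2.1}
We have $Ay=-\nabla\cdot(\mA\nabla y)$, where the matrix $\mA$ is symmetric,
Lipschitz on $\bar\Omega$, and satisfies $\mA\xi\cdot\xi\ge\Lambda|\xi|^2$ for some
$\Lambda>0$. For some finite $\ps>2$ and $\qs>4/3$,
\[
b\in L^\ps(\Omega)^2,\qquad a_0,\ \nabla\cdot b\in L^\qs(\Omega),\qquad
b\cdot n\in L^2(\Gamma),
\]
the normal trace being defined by the Gauss formula. Moreover $a_0\ge0$, and
$a_0>0$ on a set of positive measure.
\end{assumption}

\begin{remark}\label{R2.2}
Assumptions 2.1 and 3.1 of \cite{AMR} give these conditions, except that $a_0$,
$\nabla\cdot b$ and $b\cdot n$ are only integrable to some power greater than one.
Assumption 5.2 there asks for
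$g_\varphi\in\prod_jW^{1/2,2}_{\vec\beta}(\Gamma_j)$, where the $\Gamma_j$ are the
sides of $\Omega$ and the weights satisfy $0\le\beta_j<1/2$ and
$\beta_j>1-\lambda_j$. The proof of \eqref{E1.2} applies \cite[Theorem 3.5(c)]{AMR}
with these weights, and so requires
\begin{equation}\label{E2.1}
a_0,\ \nabla\cdot b\in L^2_{\vec\beta}(\Omega),\qquad
b\cdot n\in\prod_jW^{1/2,2}_{\vec\beta}(\Gamma_j),\qquad 0\le\beta_j<\tfrac12 ;
\end{equation}
compare the verification of the hypotheses in \cite[Section 6]{AMR}. Here
$L^2_{\vec\beta}(\Omega)$ is the $L^2$ space with weight $r_j^{2\beta_j}$ near the
$j$-th corner, $r_j$ being the distance to it, and
$W^{1/2,2}_{\vec\beta}(\Gamma_j)$ consists of the traces of functions that belong
to $L^2_{\vec\beta}(\Omega)$ together with their gradients. By H\"older's inequality,
$L^2_{\vec\beta}(\Omega)\hookrightarrow L^q(\Omega)$ for
$q<2/(1+\max_j\beta_j)$, hence for some $q>4/3$. Since $W^{1,4/3}(\Omega)$ has
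traces in $L^2(\Gamma)$, also
$W^{1/2,2}_{\vec\beta}(\Gamma_j)\hookrightarrow L^2(\Gamma_j)$. Thus the setting of
\cite{AMR} satisfies Assumption~\ref{A2.1}, and
\begin{equation}\label{E2.2}
M\le CM_d,\qquad M_d:=\Vert y_d\Vert_{L^2(\Omega)}
+\sum_j\Vert g_\varphi\Vert_{W^{1/2,2}_{\vec\beta}(\Gamma_j)}+1 .
\end{equation}
\end{remark}

We use the embedding, compactness and trace theorems for $W^{1,p}(\Omega)$ freely.
The letter $C$ denotes constants that do not depend on $h$, $y_d$, $g_\varphi$ or
the functions being estimated. For $y,z\in H^1(\Omega)$ put
\[
[y,z]=\int_\Omega(\mA\nabla y\cdot\nabla z+a_0yz)\dx,\qquad
a(y,z)=[y,z]+\int_\Omega(b\cdot\nabla y)z\dx ,
\]
and define $\cA,\cA^*:H^1(\Omega)\to H^1(\Omega)'$ by
$\langle\cA y,z\rangle=\langle\cA^*z,y\rangle=a(y,z)$. Equation \eqref{E1.1} means
that $a(y_u,z)=\int_\Gamma uz\dx$ for all $z\in H^1(\Omega)$.

By Poincar\'e's inequality, $[\cdot,\cdot]$ is an equivalent inner product on
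$H^1(\Omega)$. Define $\cK$ by $[\cK y,z]=\int_\Omega(b\cdot\nabla y)z\dx$, so that
$a(y,z)=[(I+\cK)y,z]$. With $r=2\ps/(\ps-2)$ we have
\[
|[\cK y,z]|\le\Vert b\Vert_{L^\ps(\Omega)}\Vert\nabla y\Vert_{L^2(\Omega)}
\Vert z\Vert_{L^r(\Omega)} .
\]
As $H^1(\Omega)$ is compactly embedded in $L^r(\Omega)$, the adjoint of $\cK$, and
hence $\cK$, is compact on $H^1(\Omega)$. The next proof is the weak maximum
principle argument of \cite[Theorem 8.1]{GT}, which is also used in \cite{AMR}.

\begin{lemma}\label{L2.3}
The operators $I+\cK$, $\cA$ and $\cA^*$ are isomorphisms.
\end{lemma}

\begin{proof}
By the Fredholm alternative it suffices to show that $I+\cK$ is injective. Suppose
that $(I+\cK)y=0$ and $y\ne0$. Changing the sign of $y$ if necessary, we have
$m:=\operatorname{ess\,sup}y\in(0,\infty]$. For $0<k<m$ let $z=(y-k)^+\neq0$ and
$D_k=\{y>k,\ \nabla y\ne0\}$. Since $yz\ge z^2$,
\[
[z,z]\le[y,z]=-\int_{D_k}(b\cdot\nabla z)z\dx
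\le C\Vert b\Vert_{L^\ps(D_k)}[z,z].
\]
Hence $\Vert b\Vert_{L^\ps(D_k)}\ge1/C$ for all such $k$. But $D_k$ decreases to a
null set as $k\uparrow m$, because $\nabla y=0$ a.e.\ on $\{y=m\}$. This is a
contradiction.
\end{proof}

\section{Regularity for the state and adjoint state equations}\label{S3}

Let $X$ be the space of all $w\in H^1(\Omega)$ for which
\[
\Vert w\Vert_X:=\Vert w\Vert_{H^1(\Gamma)}+\sup_{0<t\le1}\ \inf_{v\in H^2(\Omega)}
\Big(t^{-1/2}\Vert w-v\Vert_{H^1(\Omega)}+t^{1/2}\Vert v\Vert_{H^2(\Omega)}\Big)
\]
is finite. The second term is a Besov norm of order $3/2$, but we need only its
definition. We begin with the equation without lower order terms.

\begin{lemma}\label{L3.1}
Let $2\le p<\infty$, $1/p+1/p'=1$, $f\in L^{p'}(\Omega)$ and $g\in L^2(\Gamma)$.
If $w\in W^{1,p}(\Omega)$ satisfies
\begin{equation}\label{E3.1}
\int_\Omega\mA\nabla w\cdot\nabla z\dx=\int_\Omega fz\dx+\int_\Gamma gz\dx
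\quad\forall z\in H^1(\Omega),
\end{equation}
then $w\in X$ and $\Vert w\Vert_X\le CN$, where
$N=\Vert w\Vert_{W^{1,p}(\Omega)}+\Vert f\Vert_{L^{p'}(\Omega)}
+\Vert g\Vert_{L^2(\Gamma)}$.
\end{lemma}

\begin{proof}
{\em Step 1: Localization.} Cover $\bar\Omega$ by finitely many open discs $U$ such
that, in suitable Cartesian coordinates, $\Omega\cap U=K\cap U$ with
$K=\{x_2>\kappa|x_1|\}$ and $\kappa\in\mathbb R$. (Away from the corners, $K$ is a
half-plane.) For $\zeta\in C_c^\infty(U)$, the function $\zeta w$ satisfies
\eqref{E3.1} with the data
\[
\zeta f-2\mA\nabla w\cdot\nabla\zeta+wA\zeta\quad\text{and}\quad
\zeta g+w\,\partial_{n_A}\zeta ,
\]
whose norms in $L^{p'}(\Omega)$ and $L^2(\Gamma)$ are at most $CN$. By a partition
of unity we may therefore assume that $w$, $f$ and $g$ vanish outside a compact
subset of one disc $U$. Extending by zero, we identify such functions on $\Omega$
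and $\Gamma$ with functions on $K$ and $\partial K$.

{\em Step 2: Energy comparison.} Let $B$ be a disc centred at $(0,1)$ on which
$\xi_2-|\kappa\xi_1|\ge1/2$. For $\xi\in B$ and $t>0$ we have $K+t\xi\subset K$. Put
\[
\delta(x)=\delta_{t,\xi}(x)=w(x+t\xi)-w(x)\quad(x\in K),\qquad
\Sigma=K\setminus(K+t\xi).
\]
We take $t\le t_0$, with $t_0\le1$ so small that $\delta$ also vanishes outside a
compact subset of $U$. The map $(x,s)\mapsto x+s\xi$ is a bijection from
$\partial K\times(0,t]$ onto the strip $\Sigma$, and its Jacobian $|\xi\cdot n|$ is
bounded below uniformly in $\xi\in B$. The formula
$\delta(x)=\int_0^t\xi\cdot\nabla w(x+s\xi)\ds$, used in $K$ and on $\partial K$,
therefore gives
\begin{equation}\label{E3.2}
\Vert\delta\Vert_{L^p(K)}\le Ct\Vert\nabla w\Vert_{L^p(K)},\qquad
\Vert\delta\Vert_{L^2(\partial K)}\le Ct^{1/2}\Vert\nabla w\Vert_{L^2(\Sigma)},
\end{equation}
first for smooth functions and then, by density, for $w$. Denote the left hand side
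of \eqref{E3.1} by $E(w,z)$. A change of variables and the Lipschitz continuity of
$\mA$ show that
\[
E(w+\delta,w+\delta)=\int_{K\setminus\Sigma}\mA(x-t\xi)\nabla w\cdot\nabla w\dx
\le E(w,w)-\Lambda\Vert\nabla w\Vert_{L^2(\Sigma)}^2+CtN^2 .
\]
Expand the left hand side, use \eqref{E3.1} with $z=\delta$, and apply
\eqref{E3.2}:
\[
\Lambda\Vert\nabla\delta\Vert_{L^2(K)}^2+\Lambda\Vert\nabla w\Vert_{L^2(\Sigma)}^2
\le CtN^2-2E(w,\delta)
\le CtN^2+Ct^{1/2}N\Vert\nabla w\Vert_{L^2(\Sigma)} .
\]
By Young's inequality the last term can be absorbed on the left. Together with
\eqref{E3.2} this yields, uniformly in $\xi\in B$,
\begin{equation}\label{E3.3}
\Vert\delta_{t,\xi}\Vert_{H^1(K)}+\Vert\nabla w\Vert_{L^2(\Sigma)}\le Ct^{1/2}N .
\end{equation}

{\em Step 3: Averaging.} Take $\rho\in C_c^\infty(B)$ with integral one, and let
$v_t(x)=\int_B\rho(\xi)w(x+t\xi)\dxi$ for $x\in K$. Since $\partial_i\rho$ has
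integral zero,
\[
v_t-w=\int_B\rho(\xi)\,\delta_{t,\xi}\dxi,\qquad
\partial_iv_t=-\frac1t\int_B\partial_i\rho(\xi)\,\delta_{t,\xi}\dxi .
\]
The bound on $\delta_{t,\xi}$ in \eqref{E3.3} gives
$\Vert w-v_t\Vert_{H^1(\Omega)}\le Ct^{1/2}N$ and
$\Vert v_t\Vert_{H^2(\Omega)}\le Ct^{-1/2}N$. For $t_0<t\le1$ we use $v_{t_0}$.
This bounds the supremum in $\Vert w\Vert_X$.

For the trace, take $\xi=(0,1)$ and
$m_t(x_1)=t^{-1}\int_0^tw(x_1,\kappa|x_1|+s)\ds$. By the Cauchy--Schwarz inequality
and the bound on the strip in \eqref{E3.3},
\[
\Vert m_t'\Vert_{L^2(\mathbb R)}\le Ct^{-1/2}\Vert\nabla w\Vert_{L^2(\Sigma)}\le CN .
\]
As $t\to0$, $m_t$ converges in $L^2(\mathbb R)$ to the trace of $w$, parametrized
by $x_1$. Hence $\Vert w\Vert_{H^1(\Gamma)}\le CN$.
\end{proof}

The lower order terms will be absorbed by a standard interpolation inequality.

\begin{lemma}\label{L3.2}
Let $2<p<4$. Then $X\subset W^{1,p}(\Omega)$, and for every $\varepsilon>0$
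\[
\Vert w\Vert_{W^{1,p}(\Omega)}\le\varepsilon\Vert w\Vert_X
+C_\varepsilon\Vert w\Vert_{H^1(\Omega)}\quad\forall w\in X.
\]
\end{lemma}

\begin{proof}
Put $\gamma=2/p-1/2>0$. For $v\in H^2(\Omega)$ and $t>0$, the Gagliardo--Nirenberg
inequality gives
\[
\Vert v\Vert_{W^{1,p}(\Omega)}
\le C\Vert v\Vert_{H^1(\Omega)}^{2/p}\Vert v\Vert_{H^2(\Omega)}^{1-2/p}
\le Ct^\gamma\big(t^{-1/2}\Vert v\Vert_{H^1(\Omega)}
+t^{1/2}\Vert v\Vert_{H^2(\Omega)}\big).
\]
Let $v_t$ attain the infimum in $\Vert w\Vert_X$ up to a factor two. Then
\[
\Vert v_{t/2}-v_t\Vert_{W^{1,p}(\Omega)}\le Ct^\gamma\Vert w\Vert_X,\quad
\Vert v_t\Vert_{W^{1,p}(\Omega)}
\le Ct^\gamma\big(\Vert w\Vert_X+t^{-1/2}\Vert w\Vert_{H^1(\Omega)}\big).
\]
Insert these bounds in $w=v_t+\sum_{k\ge0}(v_{t/2^{k+1}}-v_{t/2^k})$ and choose $t$
small.
\end{proof}

\begin{theorem}\label{T3.3}
Let Assumption~\ref{A2.1} hold, let $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$, and
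put $\langle F,z\rangle=\int_\Omega fz\dx+\int_\Gamma gz\dx$. If $\cA w=F$ or
$\cA^*w=F$, then $w\in X$ and
\[
\Vert w\Vert_X\le C\big(\Vert f\Vert_{L^2(\Omega)}+\Vert g\Vert_{L^2(\Gamma)}\big).
\]
\end{theorem}

\begin{proof}
Both equations have the form
\begin{equation}\label{E3.4}
\int_\Omega\mA\nabla w\cdot\nabla z\dx
=\int_\Omega(f-\tilde b\cdot\nabla w-cw)z\dx+\int_\Gamma(g-dw)z\dx
\quad\forall z\in H^1(\Omega).
\end{equation}
For $\cA$ we have $(\tilde b,c,d)=(b,a_0,0)$. For $\cA^*$ we have
$(\tilde b,c,d)=(-b,\,a_0-\nabla\cdot b,\,b\cdot n)$ by the Gauss formula for the
field $wzb$, which extends by continuity from smooth $w,z$ to $w,z\in H^1(\Omega)$.
Since $\ps>2$ and $\qs>4/3$, we can fix $p\in(2,4)$ so close to $4$ that
$1/\ps+1/p\le1/p'$ and $p'\le\qs$.

Suppose first that $w\in W^{1,p}(\Omega)$. H\"older's inequality and the embedding
$W^{1,p}(\Omega)\hookrightarrow C(\bar\Omega)$ give
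\[
\Vert\tilde b\cdot\nabla w+cw\Vert_{L^{p'}(\Omega)}+\Vert dw\Vert_{L^2(\Gamma)}
\le C\Vert w\Vert_{W^{1,p}(\Omega)} .
\]
Lemma~\ref{L3.1} shows that $w\in X$, and absorbing
$\Vert w\Vert_{W^{1,p}(\Omega)}$ by Lemma~\ref{L3.2} we obtain
\begin{equation}\label{E3.5}
\Vert w\Vert_X+\Vert w\Vert_{W^{1,p}(\Omega)}\le
C\big(\Vert f\Vert_{L^2(\Omega)}+\Vert g\Vert_{L^2(\Gamma)}
+\Vert w\Vert_{H^1(\Omega)}\big).
\end{equation}
In view of Lemma~\ref{L2.3}, this is the asserted estimate. The constant in
\eqref{E3.5} depends on $\tilde b$, $c$, $d$ only through a bound for their norms in
$L^\ps(\Omega)^2$, $L^\qs(\Omega)$, $L^2(\Gamma)$.

To see that $w$ does belong to $W^{1,p}(\Omega)$, truncate $\tilde b$, $c$, $d$
componentwise at the levels $\pm k$. The truncations converge in the three spaces
just named, so the corresponding operators $H^1(\Omega)\to H^1(\Omega)'$ converge
in norm to the isomorphism $\cA$ or $\cA^*$. Hence the truncated equation
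\eqref{E3.4} has a solution $w_k$ for large $k$, and $w_k\to w$ in $H^1(\Omega)$. Its
coefficients are bounded, so Lemma~\ref{L3.1} with exponent $2$ gives
$w_k\in X\subset W^{1,p}(\Omega)$. Now \eqref{E3.5} bounds $w_k$ in
$W^{1,p}(\Omega)$ uniformly in $k$, and therefore $w\in W^{1,p}(\Omega)$.
\end{proof}

\section{Discretization}\label{S4}

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming triangulations of
$\Omega$, with element diameters bounded by a fixed multiple of $h$. This includes
the quasi-uniform and graded meshes of \cite{AMR}. Let $Y_h$ be the associated space
of continuous piecewise linear functions. The discrete state $y_h(u)\in Y_h$ is
defined by
\begin{equation}\label{E4.1}
a(y_h(u),z_h)=\int_\Gamma uz_h\dx\quad\forall z_h\in Y_h .
\end{equation}
Let $R_h$ be the $[\cdot,\cdot]$-orthogonal projection onto $Y_h$. The Lagrange
interpolant of $v\in H^2(\Omega)$ satisfies
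$\Vert v-I_hv\Vert_{H^1(\Omega)}\le Ch\Vert v\Vert_{H^2(\Omega)}$; see
\cite[Chapter 3]{Ciarlet}. Consequently
\[
\Vert w-R_hw\Vert_{H^1(\Omega)}\le C\inf_{v\in H^2(\Omega)}
\big(\Vert w-v\Vert_{H^1(\Omega)}+h\Vert v\Vert_{H^2(\Omega)}\big).
\]
Thus $R_hw\to w$ for every $w\in H^1(\Omega)$, and for $h\le1$
\begin{equation}\label{E4.2}
\Vert w-R_hw\Vert_{H^1(\Omega)}\le Ch^{1/2}\Vert w\Vert_X\quad\forall w\in X.
\end{equation}
We combine this with the classical treatment of Galerkin methods for compact
perturbations, cf.\ \cite{Schatz} and \cite[Chapter 13]{Kress}, and with the
Aubin--Nitsche duality argument.

\begin{theorem}\label{T4.1}
Let Assumption~\ref{A2.1} hold. There is $\bar h\in(0,1]$ such that, for
$0<h<\bar h$ and $u\in L^2(\Gamma)$, equation \eqref{E4.1} has a unique solution, and
\begin{equation}\label{E4.3}
\Vert y_u-y_h(u)\Vert_{L^2(\Omega)}+\Vert y_u-y_h(u)\Vert_{L^2(\Gamma)}
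\le Ch\Vert u\Vert_{L^2(\Gamma)} .
\end{equation}
\end{theorem}

\begin{proof}
A function $y_h\in H^1(\Omega)$ belongs to $Y_h$ and solves \eqref{E4.1} if and
only if $(I+R_h\cK)y_h=R_h(I+\cK)y_u$. Since $\cK$ is compact, $R_h\cK\to\cK$ in
norm. By Lemma~\ref{L2.3}, $I+R_h\cK$ has a uniformly bounded inverse for small $h$.
This proves unique solvability. The error $e=y_u-y_h$ satisfies
$(I+R_h\cK)e=y_u-R_hy_u$, so \eqref{E4.2} and Theorem~\ref{T3.3} give
$\Vert e\Vert_{H^1(\Omega)}\le Ch^{1/2}\Vert u\Vert_{L^2(\Gamma)}$.

Let $\psi$ solve $a(z,\psi)=\int_\Omega ez\dx+\int_\Gamma ez\dx$ for all
$z\in H^1(\Omega)$. By Galerkin orthogonality, \eqref{E4.2} and Theorem~\ref{T3.3},
\[
\Vert e\Vert_{L^2(\Omega)}^2+\Vert e\Vert_{L^2(\Gamma)}^2=a(e,\psi-R_h\psi)
\le Ch\Vert u\Vert_{L^2(\Gamma)}
\big(\Vert e\Vert_{L^2(\Omega)}+\Vert e\Vert_{L^2(\Gamma)}\big).\qedhere
\]
\end{proof}

\section{Analysis of the control problem}\label{S5}

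In this section $(\cdot,\cdot)$ and $\Vert\cdot\Vert$ refer to $L^2(\Gamma)$. Let
$U_h$ be the space of functions that are constant on each boundary edge of
$\mathcal T_h$, and let $\uadh=U_h\cap\uad$. By Poincar\'e's inequality on each
edge, the orthogonal projection $Q_h$ onto $U_h$ satisfies
$\Vert v-Q_hv\Vert\le Ch\Vert v\Vert_{H^1(\Gamma)}$. For $0<h<\bar h$ the discrete
problem is
\[
\mathrm{(P}_h\mathrm{)}\quad\min_{u_h\in\uadh}J_h(u_h),
\]
where $J_h$ is obtained from $J$ by replacing $y_u$ with $y_h(u)$.

Define $S:L^2(\Gamma)\to L^2(\Omega)$ and $T:L^2(\Gamma)\to L^2(\Gamma)$ by
$Su=y_u$ and $Tu=y_u|_\Gamma$, and define $S_h$ and $T_h$ in the same way from
$y_h(u)$. Estimate \eqref{E4.3} says that $S-S_h$ and $T-T_h$, and hence their
adjoints, have norm at most $Ch$. The gradients of $J$ and $J_h$ are $P(u)+\nu u$
and $P_h(u)+\nu u$, where
\[
P(u)=S^*(Su-y_d)+T^*g_\varphi,\qquad P_h(u)=S_h^*(S_hu-y_d)+T_h^*g_\varphi .
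\]
Both $P$ and $P_h$ are monotone, since their linear parts are $S^*S$ and $S_h^*S_h$.

The functionals are continuous and strongly convex, and the admissible sets are
nonempty, closed and convex. So (P) and (P$_h$) have unique solutions $\bar u$ and
$\bar u_h$, characterized by
\begin{align}
(P(\bar u)+\nu\bar u,\,u-\bar u)&\ge0\quad\forall u\in\uad,\label{E5.1}\\
(P_h(\bar u_h)+\nu\bar u_h,\,u_h-\bar u_h)&\ge0\quad\forall u_h\in\uadh.\label{E5.2}
\end{align}
The adjoint state $\bar\varphi\in H^1(\Omega)$ is the solution of
\[
a(z,\bar\varphi)=\int_\Omega(y_{\bar u}-y_d)z\dx+\int_\Gamma g_\varphi z\dx
\quad\forall z\in H^1(\Omega).
\]
Taking $z=y_u$ with arbitrary $u$ shows that $P(\bar u)=\bar\varphi|_\Gamma$. Thus
\eqref{E5.1} is equivalent to $\bar u=\proj(-\bar\varphi/\nu)$ on $\Gamma$.

\begin{lemma}\label{L5.1}
With $M$ as in \eqref{E1.3}, we have
$\Vert\bar u\Vert+\Vert\bar\varphi\Vert_{H^1(\Gamma)}\le CM$.
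\end{lemma}

\begin{proof}
Fix a constant $u_0\in\uad$. By \eqref{E5.1} and monotonicity,
$\nu\Vert u_0-\bar u\Vert^2\le(P(u_0)+\nu u_0,u_0-\bar u)$, whence
$\Vert\bar u\Vert\le CM$. Now apply Theorem~\ref{T3.3} to $\bar\varphi$.
\end{proof}

The main theorem follows by adding two variational inequalities, a technique that
goes back at least to Falk \cite{Falk}. We compare $\bar u_h$ with the discrete
control that the exact adjoint state would produce.

\begin{theorem}\label{T5.2}
Let Assumption~\ref{A2.1} hold, let $y_d\in L^2(\Omega)$ and
$g_\varphi\in L^2(\Gamma)$, and let the meshes be as in Section~\ref{S4}. There is a
constant $C$, independent of $h$, $y_d$ and $g_\varphi$, such that for $0<h<\bar h$
\[
\Vert\bar u-\bar u_h\Vert_{L^2(\Gamma)}\le
Ch\big(\Vert y_d\Vert_{L^2(\Omega)}+\Vert g_\varphi\Vert_{L^2(\Gamma)}+1\big).
\]
\end{theorem}

\begin{proof}
Put $v_h=\proj(-Q_h\bar\varphi/\nu)\in\uadh$ and $e_h=v_h-\bar u_h$. The projection
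is nonexpansive, so Lemma~\ref{L5.1} gives
\begin{equation}\label{E5.3}
\Vert\bar u-v_h\Vert\le\nu^{-1}\Vert\bar\varphi-Q_h\bar\varphi\Vert\le ChM .
\end{equation}
Since $e_h\in U_h$, the definition of $v_h$ implies
$(\bar\varphi+\nu v_h,e_h)=(Q_h\bar\varphi+\nu v_h,e_h)\le0$. By \eqref{E5.2},
$(P_h(\bar u_h)+\nu\bar u_h,e_h)\ge0$. Subtracting and using the monotonicity of
$P_h$, we find
\[
\nu\Vert e_h\Vert^2\le(P_h(\bar u_h)-P(\bar u),e_h)\le(P_h(v_h)-P(\bar u),e_h).
\]
Finally,
\begin{align*}
P_h(v_h)-P(\bar u)={}&S_h^*S_h(v_h-\bar u)+S_h^*(S_h-S)\bar u\\
&+(S_h-S)^*(S\bar u-y_d)+(T_h-T)^*g_\varphi .
\end{align*}
Each term has norm at most $ChM$, by \eqref{E4.3}, \eqref{E5.3} and
Lemma~\ref{L5.1}. Hence $\Vert e_h\Vert\le ChM$, and \eqref{E5.3} completes the
proof.
\end{proof}

\begin{corollary}[{\cite[Theorem 5.7]{AMR}}]\label{C5.3}
In the setting of \cite{AMR} described in Remark~\ref{R2.2}, including \eqref{E2.1},
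we have $\Vert\bar u-\bar u_h\Vert_{L^2(\Gamma)}\le Ch^{s^*}M_d$ for $0<h<\bar h$
and every $s^*\le1$, whatever the grading parameters are.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{T5.2} with \eqref{E2.2} and $h\le h^{s^*}$.
\end{proof}

\begin{remark}\label{R5.4}
Nothing is lost in the range of $h$. The threshold in \cite{AMR} is a number $h_1$
below which \eqref{E4.1} is uniquely solvable with
$\Vert y_h(u)\Vert_{H^1(\Omega)}\le C\Vert u\Vert$. For any such $h_1$, estimate
\eqref{E4.3} is trivial when $\bar h\le h<h_1$. Since this section uses nothing else
about the discrete states, its results hold for all $0<h<h_1$.
\end{remark}

\section{Two examples}\label{S6}

We show that the integrability required of $a_0$ and $b\cdot n$ cannot be lowered
to any exponent below $4/3$ and $2$, respectively. Let $\Omega=(0,1)^2$,
$A=-\Delta$, $\nu=1$ and $\uad=L^2(\Gamma)$, and take uniform meshes with boundary
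edges of length $h$. Then $\lambda_j=2$ and $\mu_j=1$, so $s^*=1$ is allowed in
\eqref{E1.2}. Let $(r,\theta)$ be polar coordinates at the origin, and fix
$0<\sigma<1/2$.

(a) Put $\bar\varphi=1+r^\sigma$, $b=0$,
$a_0=\Delta\bar\varphi/\bar\varphi=\sigma^2r^{\sigma-2}/\bar\varphi$, $f=0$ and
$g_\varphi=\partial_n\bar\varphi$. The function $g_\varphi$ vanishes on the two sides
through the origin and is smooth on the other two. We have $a_0\in L^q(\Omega)$ for
$q<2/(2-\sigma)$, and this bound tends to $4/3$ as $\sigma\to1/2$.

(b) Put $\bar\varphi=1+r^\sigma\cos(\sigma\theta)$,
$b=-\nabla\bar\varphi/\bar\varphi$, $a_0=1$, $f=\bar\varphi$ and $g_\varphi=0$. Then
$|b|\le r^{\sigma-1}$ and $\nabla\cdot b=|b|^2$. Hence $b\in L^{2q}(\Omega)^2$,
$\nabla\cdot b\in L^q(\Omega)$ and $b\cdot n\in L^q(\Gamma)$ for $q<1/(1-\sigma)$,
and this bound tends to $2$ as $\sigma\to1/2$.

Both examples satisfy Assumptions 2.1, 3.1 and 5.2 of \cite{AMR}, but not
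\eqref{E2.1}. Problem (P) is still well posed, because the proof of
Lemma~\ref{L2.3} needs no integrability beyond $b\in L^\ps(\Omega)^2$ and
$a_0\in L^q(\Omega)$ with $q>1$. In both cases
\[
a(z,\bar\varphi)=\int_\Omega fz\dx+\int_\Gamma g_\varphi z\dx
\quad\forall z\in H^1(\Omega),
\]
by Green's formula in (a) and by $\nabla\bar\varphi+b\bar\varphi=0$ in (b). Set
$\bar u=-\bar\varphi|_\Gamma$ and $y_d=y_{\bar u}-f\in L^2(\Omega)$. Then $\bar u$
satisfies \eqref{E5.1}, so it is the optimal control. Since
$\bar u(x_1,0)=-1-x_1^\sigma$, every $u_h\in U_h$ satisfies
\[
\Vert\bar u-u_h\Vert_{L^2(\Gamma)}\ge
\min_{c\in\mathbb R}\Vert x_1^\sigma-c\Vert_{L^2(0,h)}=c_\sigma h^{1/2+\sigma},
\qquad c_\sigma>0 .
\]
As $1/2+\sigma<1$, convergence of order $h$ is impossible.

\end{document}
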